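# On the Computational Complexity of Learning Invariant Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry can remove the dependence of sample complexity on the input dimension. For instance, a polynomial of fixed degree in the edge weights of a graph, if invariant to relabeling the vertices, can be learned from a number of samples that does not grow with the graph. Known algorithms achieving this have a running time whose exponent grows with the degree. We show that this cost is unavoidable, assuming that polynomial-size circuits cannot detect planted cliques of size $o(\sqrt m)$ in $m$-vertex graphs. For every fixed polynomial budget, there is an invariant polynomial of constant degree on which no predictor within that budget asymptotically improves on predicting zero. This holds for Gaussian or spherical inputs, a known group, and any architecture. For hypergraphs, under a fine-grained assumption on noisy XOR, we obtain a tight bound: the time required is a power of the dimension of the space of *all* polynomials of that degree.

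## 1 Introduction

The statistical benefits of invariance are well understood for kernel and polynomial regression. Restricting a model to invariant functions does not affect how well it approximates an invariant target, while the estimation error shrinks with the number of basis functions that remain [3, 16, 22]. For sets, point clouds and graphs, the number of invariant polynomials of a given degree is bounded independently of the input size, and so is the sample complexity [8].

It is less clear whether these gains can be obtained efficiently, a question raised for invariant polynomial regression in [8]. Consider polynomials of degree at most $k$ in $d$ variables. They form a space of dimension $D=\binom{d+k}{k}$, and the invariant ones form a subspace of dimension $\overline D$, which may be far smaller. Recent algorithms avoid summing over the group [20, 21], and [21] attains the invariant rate in finite-dimensional feature spaces. These algorithms work in the ambient space, however, so their cost is polynomial in $D$. This leaves the following question.

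> *Can invariant polynomials be learned in time polynomial in the sample size, the input dimension $d$, and the invariant dimension $\overline D$?*

In this paper, we give a negative answer under the planted clique conjecture, already for vertex relabelings of graphs with independent Gaussian weights. Our contributions are as follows.

- We show that for every $a$, some invariant polynomial of constant degree on $m$-vertex graphs cannot be predicted nontrivially by circuits of size $m^a$. Constantly many samples suffice to learn it, yet efficient learners need $d^j$ samples, with $j$ unbounded as the degree grows (Section 3).
- We prove this by a reduction that turns predictors for signed subgraph counts, with only a weak guarantee on structureless inputs, into a test for planted cliques (Section 4).
- For 4-uniform hypergraphs, under a fine-grained assumption, we show that time $D^{\Omega(1)}$ is necessary. Working in the ambient space is then optimal up to a polynomial (Section 5).

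Signed subgraph counts are known to detect small planted cliques. The difficulty is that a predictor need only be accurate on inputs without a clique, and may fail on every planted input. We get around this by applying the hardness assumption at two different clique sizes.

**Related work.** Counting invariant basis functions to quantify statistical gains, and diagonalizing the group average jointly with a smoothing operator, are techniques of [3, 16]. We use them in Lemmas 1 and 9. The lower bounds of [11] for learning invariant networks concern correlational statistical queries. The limits on substructure counting in [7] concern particular architectures and worst-case graphs. Exact clique counting is hard on random graphs under worst-case assumptions [5], but that result does not cover approximation.

Closest to our work, Kunisky and Mao [12] analyze signed subgraph counts for cliques of size $\Theta(\sqrt m)$, and deduce from the planted clique conjecture that certain polynomials are hard to calculate. We need hardness of weak approximation under the null distribution alone. The vertex resampling map that we use, and its role in amplifying tests, come from [9, 18]. Lemma 11 is related to the algorithmic contiguity of [14], which is derived there from the low-degree conjecture.

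## 2 Preliminaries

This section introduces the learning problem, its sample complexity, and the model of computation.

**Statistical learning setup.** A known group $G$, given by generators, permutes the coordinates of $\mathbb R^d$. We observe $n$ independent pairs with $x\sim\mathcal N(0,I_d)$ and $y=f^*(x)+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$. The target belongs to
$$\mathcal F_k=\{f:\ f\text{ is a }G\text{-invariant polynomial},\ \deg f\le k,\ \|f\|_2\le1\}.$$
The excess risk of $\hat f$ is $\mathbb E(\hat f(x)-f^*(x))^2$. Predicting zero has excess risk at most 1.

Our main examples are weighted $r$-uniform hypergraphs. Coordinates are then indexed by the set $E$ of $r$-subsets of $[m]$, so $d=\binom mr$, and $G=\mathcal S_m$ relabels the vertices. Graphs correspond to $r=2$.

**Invariant polynomials.** Products of normalized Hermite polynomials of total degree at most $k$ form an orthonormal family of size $D$, which $G$ permutes. The normalized sums over its orbits, $\phi_1,\dots,\phi_{\overline D}$, form an orthonormal basis of the invariant subspace.

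**Lemma 1 (Dimension-free sample complexity).** *For every $f^*\in\mathcal F_k$, the estimator $\hat f=\sum_j\big(\frac1n\sum_i y_i\phi_j(x_i)\big)\phi_j$ has excess risk at most $(9^k+1)\overline D/n$. It uses a number of operations polynomial in $n$, $D$ and the number of generators. For $r$-uniform hypergraphs, $\overline D\le(rk)^{rk}$ for all $m$.*

For $A\subseteq E$, write $x^A=\prod_{e\in A}x_e$, and let $V(A)$ be the set of vertices covered by $A$. Our hard targets lie in the space $\mathcal V_{t,k}$ of invariant linear combinations of the monomials $x^A$ with $|V(A)|=t$ and $|A|=k$. These monomials are orthonormal.

**Model of computation.** A *circuit of size $S$* is an arbitrary probability distribution over deterministic Boolean circuits with at most $S$ gates. Each run uses an independent draw. The output is a fixed-point binary number with at most $S$ digits, and the circuit is called a *test* if the output is one bit. A *predictor* is a circuit that reads the signs of the coordinates of $x$ and their digits within $S$ places of the binary point. Expectations include the draw of the circuit.

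This model covers finite-precision neural networks of any architecture. Randomness that is independent of the input can be hard-wired, and a mixture of circuits of size $S$ has size $S$.

## 3 Hardness of Learning on Graphs

We now state our main result, for $r=2$.

**The planted clique assumption.** Fix $p\in(0,1)$. Let $\nu_0$ be the law of $z\in\{0,1\}^E$ with independent Bernoulli($p$) entries. Let $\nu_\kappa$ be obtained by setting to 1 all edges within a uniformly random set of $\kappa$ vertices. The *error* of a test $T$ is $\nu_0(T=1)+\nu_\kappa(T=0)$.

- **(A1)** *planted clique*: for every sequence $\kappa=o(\sqrt m)$, every family of tests of polynomial size has error greater than $1/3$ for all large $m$.

This is the circuit version of the conjecture in its $o(\sqrt m)$ form (see, e.g., [6]). The usual density is $p=1/2$, and any one density suffices for us. The assumption implies that for each integer $b\ge1$ there is $c_b\in(0,1]$ such that, for all large $m$,
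$$\text{every test of size at most } m^b\text{ has error}>1/3\text{ whenever }\kappa\le c_b\sqrt m. \tag{1}$$
Otherwise, there would be $m_1<m_2<\cdots$ and tests of size $m_j^b$ with error at most $1/3$ at some $\kappa\le\sqrt{m_j}/j$, contradicting (A1).

**Theorem 2 (Hardness of predicting invariant polynomials).** *Assume (A1). There is a constant $C_p$ such that, for all integers $a\ge1$ and $t\ge C_p\log(2/c_{a+1})$, some $k\le\binom t2$ has the following property. For every $\gamma>0$ and all large $m$, there is $f^*\in\mathcal V_{t,k}$ with $\|f^*\|_2=1$ such that every predictor $F$ of size at most $m^a$ satisfies*
$$\mathbb E\,(F(x)-f^*(x))^2\ge1-\gamma .$$
*If $p<1/2$, one may take $k=\binom t2$.*

The predictor may depend arbitrarily on $f^*$, so neither more data nor longer training helps. Call a learner *efficient* if, given $k$, a sample and a test point, it predicts in time $C(k)(nd)^{C_0}$, where $C_0$ is an absolute constant and $C(\cdot)$ is any function. By Lemma 1, this includes every running time polynomial in $n$, $d$, $\overline D$ and $\log|G|$.

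**Corollary 3 (Sample complexity of efficient learners).** *Assume (A1). For every efficient learner and every $j$, there is $k$ such that with $n\le d^j$ samples, its worst-case excess risk over $\mathcal F_k$ is at least $1-o(1)$ as $m\to\infty$. The minimax excess risk over the same class is $O_k(1/n)$.*

**Example 4 (Weighted cliques).** For $k=\binom t2$, the space $\mathcal V_{t,k}$ has dimension one. If (A1) holds for some $p<1/2$, the hard target is therefore explicit:
$$f^*(x)=\binom mt^{-1/2}\sum_{U\subseteq[m],\,|U|=t}\ \prod_{\{i,j\}\subseteq U}x_{ij}.$$
Cliques of size $c\sqrt m$ can be detected in time $m^{O(\log(2/c))}$ [1]. If this exponent is optimal up to a constant, meaning that (1) holds with $c_b=2^{-O(b)}$, then nontrivial prediction of $f^*$ requires size $m^{\Omega(t)}$. Direct summation uses $O_t(m^t)$ operations.

**Example 5 (Point clouds).** No such gap arises when $\mathcal S_m$ permutes $m$ points of $\mathbb R^q$, with $q$ fixed. Each $\phi_j$ is then a sum, over tuples of distinct points, of a product of functions of one point. Inclusion–exclusion expresses it through sums over single points, so it takes $O_{k,q}(m)$ operations to evaluate.

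**Spherical inputs and size of the gap.** Invariant kernels are often studied on the sphere, where the same separation holds.

**Corollary 6 (Inputs on the sphere).** *The risk bound of Lemma 1 and the statement of Corollary 3 remain valid for inputs uniform on $\mathbb S^{d-1}$, with norms and orthonormal bases taken for that distribution.*

The gap is superpolynomial, but it is at most quasi-polynomial for every permutation group.

**Proposition 7 (Ambient versus invariant dimension).** *For every group of coordinate permutations and every $k$, we have $D\le(d+1)^{(\log_2\overline D+2)^2}$.*

**Comparison to [20, 21].** These works show that exact invariance can be imposed at a cost polynomial in the number of ambient features. Theorem 2 shows that this number cannot be replaced by the number of invariant features. Imposing invariance is not the obstacle here. Our predictors need not be invariant, and sorting vertices by weighted degree almost surely puts a Gaussian graph in canonical form.

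## 4 From Predictors to Clique Detectors

This section gives the steps in the proof of Theorem 2. We first convert weak Gaussian predictors into accurate circuits on random graphs, and then show that such circuits detect cliques. Lemmas 8 and 9 hold for every $r$.

**Characters and resampling.** Let $\chi_e(z)=(z_e-p)/\sqrt{p(1-p)}$ and $\chi_A=\prod_{e\in A}\chi_e$. The $\chi_A$ form an orthonormal basis of $L^2(\nu_0)$. Replacing $x^A$ by $\chi_A$ defines an isometry $h\mapsto\tilde h$ from $\mathcal V_{t,k}$ onto a subspace $\tilde{\mathcal V}_{t,k}$.

The random map $R_{\alpha,\rho}$ keeps each vertex independently with probability $\alpha$. Each edge whose vertices are all kept retains its value independently with probability $\rho$. All remaining edges receive fresh Bernoulli($p$) values. This map preserves $\nu_0$, and
$$\mathbb E[\chi_A(R_{\alpha,\rho}z)\mid z]=\alpha^{|V(A)|}\rho^{|A|}\chi_A(z). \tag{2}$$

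**Lemma 8 (From Gaussian weights to bits).** *Given $p,k$ and $\gamma>0$, there is $\beta>0$ with the following property. Suppose that a predictor of size $S$ has excess risk less than $1-\gamma$ for a unit-norm $h\in\mathcal V_{t,k}$. Then some circuit $F$ of size $O(S)$ satisfies $\mathbb E_{\nu_0}F^2\le4$ and $\mathbb E_{\nu_0}[F\tilde h]\ge\beta$.*

**Lemma 9 (From correlation to approximation).** *Suppose that for every unit-norm $g\in\tilde{\mathcal V}_{t,k}$, some circuit $F$ of size $S$ satisfies $\mathbb E_{\nu_0}F^2\le4$ and $\mathbb E_{\nu_0}[Fg]\ge\beta>0$. Then for every unit-norm $\Phi\in\tilde{\mathcal V}_{t,k}$ and $\varepsilon>0$, some circuit $F'$ of size $C(t,k,\beta,\varepsilon)S$ satisfies $\mathbb E_{\nu_0}(F'-\Phi)^2\le\varepsilon$.*

**A polynomial that detects cliques.** Let $\mathcal A$ be the family of edge sets forming a connected graph with $t$ vertices and $k$ edges, and put
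$$\Phi=|\mathcal A|^{-1/2}\sum_{A\in\mathcal A}\chi_A\ \in\tilde{\mathcal V}_{t,k}. \tag{3}$$
Under $\nu_0$, it has mean 0 and variance 1. The next lemma is a second moment calculation of a standard kind (compare [12]).

**Lemma 10 (Separation).** *Let $c\in(0,1]$, $\kappa=\lfloor c\sqrt m\rfloor$ and $t\ge C_p\log(2/c)$. There is $k\le\binom t2$, which may be taken equal to $\binom t2$ if $p<1/2$, such that for $z\sim\nu_\kappa$,*
$$\mathbb E\,\Phi(z)\ge30-o(1),\qquad \operatorname{Var}\Phi(z)\le1+o(1),\qquad \mathbb E\,\Phi(R_{\alpha,\rho}z)^2\le M,$$
*where $M\ge1$ does not depend on $m$, $\alpha$ or $\rho$.*

**Transferring accuracy to planted graphs.** Events that are rare under $\nu_0$ and can be recognized by small circuits remain rare when a small noisy clique is planted.

**Lemma 11 (Rare events stay rare).** *Assume (A1), and fix $b\ge1$ and $\delta\in(0,1)$. For all large $m$, every test $T$ of size at most $m^b$ with $\nu_0(T=1)\le\delta^2/400$ satisfies*
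$$\Pr_{z\sim\nu_\kappa}\big[T(R_{1,1/4}z)=1\big]\le\delta\qquad\text{for all }\kappa\le c_{b+1}\sqrt m .$$

We apply this to the event that a circuit $F$ is far from $\Phi$. Recognizing this event takes size about $m^t$, so the lemma only covers cliques much smaller than those we want to detect. The two sizes nevertheless differ by a constant factor. Resampling shrinks the clique by this factor, and by (2) it multiplies $\Phi$ by a known constant on average. Constantly many calls to $F$ therefore recover $\Phi$ on the original graph, in the manner of program self-correction [4].

**Proposition 12 (Hardness of approximating signed counts).** *Assume (A1). Let $a\ge1$, and take $t,k$ from Lemma 10 with $c=c_{a+1}$. There is $\varepsilon>0$ such that, for every constant $C$ and all large $m$, no circuit $F$ of size $Cm^a$ satisfies $\mathbb E_{\nu_0}(F-\Phi)^2\le\varepsilon$.*

## 5 Beyond Graphs: A Tight Bound for Hypergraphs

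In this section, we obtain an exponent that is linear in the degree. Take $r=4$ and $p=1/2$, so that $\chi_e\in\{\pm1\}$. To sample from the *noisy XOR* distribution $\omega_c$, draw $\sigma\in\{\pm1\}^m$ uniformly, and then draw the $\chi_e$ independently with means $\frac cm\prod_{i\in e}\sigma_i$.

This is the Boolean form of order-4 tensor PCA, for which known algorithms take time $m^{O(1/c^2)}$, up to logarithmic factors in the required signal [23] (see also [15]). We assume that this exponent cannot be improved by more than a constant factor.

- **(A2)** *fine-grained noisy XOR*: there is $c_*\in(0,1]$ such that for every integer $b\ge1$ and all large $m$, every test of size $m^b$ between $\nu_0$ and $\omega_c$ has error greater than $1/3$ whenever $c\le c_*/\sqrt b$.

**Theorem 13 (The ambient dimension is necessary).** *Assume (A2). For all large $k$, every $\gamma>0$ and all large $m$, there is a unit-norm $f^*\in\mathcal V_{2k,k}$ on 4-uniform hypergraphs for which every predictor of size at most $D^{c_*^2/200}$ has excess risk at least $1-\gamma$.*

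Together with Lemma 1, this shows that the problem has sample complexity $O_k(1)$ and time complexity $D^{\Theta(1)}$. An efficient learner needs $D^{\Omega(1)}$ samples, while $O_k(D)$ samples suffice for a learner that ignores the symmetry.

## 6 Discussion and Conclusion

We have shown that the invariant dimension, which controls the sample complexity of polynomial regression, does not control its computational complexity. The two agree for point clouds and separate for graphs, on the simplest input distributions and for every architecture.

Our lower bounds are conditional. The targets are computable in polynomial time, so an unconditional Theorem 2 would show that $\mathsf P$ has no circuits of fixed polynomial size, which is open. We do use the $o(\sqrt m)$ form of the planted clique conjecture, and we do not know whether hardness at size $m^{1/2-\epsilon}$ would suffice. Assumption (A2) is more quantitative and less studied than (A1). It would be interesting to prove a $D^{\Omega(1)}$ bound for graphs, and to determine which subgraph patterns are hard to predict.

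---

Appendix A states the two inequalities that we use from the literature. Appendices B, C and D contain the proofs for Sections 2–3, 4 and 5. Asymptotic notation refers to $m\to\infty$ with all other parameters fixed.

## A Background on Hypercontractivity

Every polynomial $f$ of degree at most $k$ satisfies
$$\|f\|_4\le3^{k/2}\|f\|_2, \tag{4}$$
both for the Gaussian measure [19] and for the uniform measure on the sphere [2].

On a finite product probability space, let $N_\rho$ be the averaging operator that keeps each coordinate with probability $\rho$ and otherwise redraws it from its marginal. Reverse hypercontractivity [17] states that $\|N_\rho w\|_{q}\ge\|w\|_{q'}$ for positive $w$, whenever $q<q'<1$ and $\rho\le(1-q')/(1-q)$. Take $q=-1$ and $q'=1/2$, and pass to the limit to allow zeros. For $0\le w\le1$ with $\mathbb Ew\ge\delta>0$, this gives
$$\mathbb E\big[1/N_{1/4}w\big]\le(\mathbb E\sqrt w)^{-2}\le\delta^{-2}. \tag{5}$$

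## B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 1 (sample complexity)

The estimated coefficients are unbiased. By Cauchy–Schwarz and (4), the excess risk is
$$\frac1n\sum_j\operatorname{Var}(y\phi_j(x))\le\frac1n\sum_j\big(\|f^*\|_4^2\|\phi_j\|_4^2+1\big)\le\frac{(9^k+1)\overline D}n.$$
The orbits are found by a graph search on the $D$ multi-indices, using the generators. For hypergraphs, a multi-index is a multiset of at most $k$ edges, and each orbit has a representative on the first $rk$ vertices. Hence $\overline D\le(\binom{rk}r+1)^k\le(rk)^{rk}$. ∎

### B.2 Proof of Theorem 2 (hardness of prediction)

Take $k$, $\Phi$ and $\varepsilon$ from Proposition 12. Suppose that for some $\gamma>0$ and infinitely many $m$, every unit-norm element of $\mathcal V_{t,k}$ has a predictor of size $m^a$ with excess risk less than $1-\gamma$. For these $m$, Lemma 8 gives the hypothesis of Lemma 9, with $S=O(m^a)$ and $\beta$ independent of $m$. Lemma 9 then gives a circuit of size $O(m^a)$ with $\mathbb E_{\nu_0}(F'-\Phi)^2\le\varepsilon$. This contradicts Proposition 12. ∎

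### B.3 Proof of Corollary 3 (efficient learners)

Fix the training sample and the learner's random bits. The map from test point to prediction is computed by a circuit of size polynomial in $d$ and the running time. For large $m$, this size is at most $m^a$, where $a$ depends only on $C_0$ and $j$, because $C(k)\le m$ eventually. Apply Theorem 2 with this $a$, and average over the sample and the random bits. The minimax bound is Lemma 1. ∎

### B.4 Proof of Corollary 6 (inputs on the sphere)

The risk bound uses only (4), and restricting to the sphere does not increase $\overline D$.

For the lower bound, let $x$ be Gaussian, so that $u=x/\|x\|$ is uniform and independent of $\|x\|$. For unit-norm $h\in\mathcal V_{t,k}$, put $s^2=\mathbb E\|x\|^{2k}$. By homogeneity, $f^*(u)=s\,h(u)$ has unit norm on the sphere, and
$$\mathbb E(h(x)-f^*(u))^2=\mathbb E(\|x\|^k/s-1)^2\to0 .$$
Thus, if $F$ has excess risk at most $1-\gamma$ for $f^*$, then $x\mapsto F(x/\|x\|)$ has excess risk at most $1-\gamma+o(1)$ for $h$.

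Let $F$ have size $S=m^a$. Each coordinate of $u$ has density at most $\sqrt d$. Computing $u$ with $O(S+\log d)$ digits of precision therefore gives all digits read by $F$, except with probability $2^{-3S}$. Since $|F|\le2^S$, this event changes the risk by $o(1)$. We obtain a Gaussian predictor of size $m^{a'}$, with $a'$ depending only on $a$. Apply Theorem 2 with $a'$ and $\gamma/2$, and conclude as in B.3. ∎

### B.5 Proof of Proposition 7 (ambient versus invariant dimension)

Let $\ell=\log_2\overline D$. The power sums $s_j=\sum_ix_i^j$, for $1\le j\le d$, are invariant and algebraically independent. The powers of $s_1$ show that $k+1\le\overline D$. If $d\le\ell$, then $D\le(k+1)^d\le2^{\ell^2}$.

Otherwise, $u=\lfloor\ell\rfloor+1\le d$. The $2^u>\overline D$ squarefree products of $s_1,\dots,s_u$ are linearly independent, so they cannot all have degree at most $k$. Hence $k<u(u+1)/2\le(\ell+2)^2$, and the claim follows from $D\le(d+1)^k$. ∎

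## C Proofs for Section 4

### C.1 Proof of Lemma 8 (from Gaussian weights to bits)

Let $F_0$ be the predictor. The risk bound implies $\mathbb EF_0^2\le4$ and $\mathbb E[F_0h]\ge\gamma/2$.

Let $\psi$ clip each coordinate to $[-B,B]$, and let $g\sim\mathcal N(0,1)$. Both $g$ and $\psi(g)$ are centered, and $h$ is multilinear and homogeneous, so
$$\mathbb E\big(h(x)-h(\psi(x))\big)^2=1-2\big(\mathbb E\,g\psi(g)\big)^k+\big(\mathbb E\,\psi(g)^2\big)^k .$$
Choose $B=B(k,\gamma)$ to make this at most $(\gamma/8)^2$. By Cauchy–Schwarz, $\mathbb E[F_0(x)h(\psi(x))]\ge\gamma/4$.

Put $\tau=\min(p,1-p)/B$. Given $x$, draw independent bits $z_e\sim\text{Bernoulli}(p+\tau\psi(x_e))$. Then $z\sim\nu_0$, and $\mathbb E[\chi_e\mid x]=\tau'\psi(x_e)$ with $\tau'=\tau/\sqrt{p(1-p)}$. Therefore
$$\mathbb E[F_0(x)\tilde h(z)]\ge(\tau')^k\gamma/4=:\beta .$$

To generate $x$ from $z$, draw in advance independent numbers $x_e^0$ and $x_e^1$ from the laws of $x_e$ given $z_e=0$ and $z_e=1$. Define $F(z)=F_0\big((x_e^{z_e})_e\big)$. The pair $(F(z),z)$ has the law of $(F_0(x),z)$. Each digit read by $F_0$ is now a constant, $z_e$, or its negation, so $F$ has size $O(S)$. ∎

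### C.2 Proof of Lemma 9 (from correlation to approximation)

For a circuit $F$, let $f_F(z)=\mathbb E[F(z)\mid z]$. Let $\Pi$ be the orthogonal projection onto $\tilde{\mathcal V}_{t,k}$, and fix $\eta>0$.

**Step 1: matching the projection.** We use a separation argument, as in the min-max proof of the hard-core lemma [10]. The set
$$\mathcal C=\{\Pi f_F:\ F\text{ has size }S,\ \mathbb EF^2\le4\}$$
is convex, because circuits can be mixed. If $\beta\Phi$ were outside its closure, some unit vector $g\in\tilde{\mathcal V}_{t,k}$ would satisfy $\sup_{v\in\mathcal C}\langle v,g\rangle<\beta\langle\Phi,g\rangle\le\beta$. This contradicts the hypothesis. Hence some admissible $F$ satisfies $\|\Pi f_F-\beta\Phi\|_2\le\eta$.

Composing $F$ with a uniformly random relabeling changes neither $\Pi f_F$ nor $\mathbb EF^2$. We may thus assume that $f=f_F$ is invariant. Its component along the characters with $|V(A)|=t$ and $|A|=k$ is then exactly $\Pi f$.

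**Step 2: removing the other components.** Let $U$ be the averaging operator of $R_{1/3,1/2}$. By (2), its eigenvalues lie in $\Lambda=\{3^{-i}2^{-j}:i,j\ge0\}$. The value $\theta_0=3^{-t}2^{-k}$ is isolated in $\Lambda$, and it occurs exactly when $|V(A)|=t$ and $|A|=k$.

By the Weierstrass theorem, there is a polynomial $q(s)=\sum_iq_is^i$ with dyadic coefficients such that $|q(\theta_0)-1/\beta|\le\eta$ and $|q|\le\eta$ on $\Lambda\setminus\{\theta_0\}$. It does not depend on $m$. Since $\|f\|_2\le2$,
$$\|q(U)f-\Phi\|_2\le2\eta+\eta/\beta .$$

**Step 3: sampling.** Let $z^{(i)}$ result from $i$ successive applications of $R_{1/3,1/2}$ to $z$, and put $Y=\sum_iq_iF(z^{(i)})$. Then $\mathbb E[Y\mid z]=q(U)f(z)$ and $\mathbb EY^2\le4(\sum_i|q_i|)^2$. The average $F'$ of $J$ conditionally independent copies of $Y$ satisfies
$$\mathbb E(F'-\Phi)^2\le(2\eta+\eta/\beta)^2+\frac4J\Big(\sum_i|q_i|\Big)^2 .$$
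Choose $\eta$ small, and then $J$ a large power of two. The circuit $F'$ is a fixed dyadic linear combination of constantly many copies of $F$, with some inputs hard-wired. Its size is $O(S)$. ∎

### C.3 Proof of Lemma 10 (separation)

Let $K$ be the vertex set of the clique, and put $\lambda=\sqrt{(1-p)/p}$. A given set of $v$ vertices lies in $K$ with probability
$$\pi_v=\prod_{i=0}^{v-1}\frac{\kappa-i}{m-i}=(1+o(1))\,c^vm^{-v/2}.$$

**The mean.** Let $N_k$ be the number of connected graphs on $[t]$ with $k$ edges. Then $|\mathcal A|=\binom mtN_k$, and
$$\mathbb E\Phi=|\mathcal A|^{1/2}\lambda^k\pi_t\to\mu_k,\qquad \mu_k^2=c^{2t}\lambda^{2k}N_k/t!\,.$$
Every graph in which vertex 1 is adjacent to all others is connected. Since $1+\lambda^2=1/p$,
$$\sum_kN_k\lambda^{2k}\ge\lambda^{2(t-1)}p^{-\binom{t-1}2}.$$
There are at most $t^2$ values of $k$, so one of them satisfies
$$\log\mu_k^2\ge\binom{t-1}2\log\frac1p-2t\log\frac1c-O_p(t\log t).$$
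This exceeds $\log900$ when $t\ge C_p\log(2/c)$ and $C_p$ is large. If $p<1/2$, then $\lambda>1$, and $k=\binom t2$ gives $\mu_k^2=c^{2t}\lambda^{t(t-1)}/t!$, with the same conclusion.

**The variance.** Given $K$, the edges are independent, and $\chi_e$ has mean zero unless $e\subseteq K$. Hence, for a constant $C=C(p,k)$,
$$0\le\mathbb E[\chi_A\chi_B]\le C\,\pi_{|V(A\triangle B)|}. \tag{6}$$
We split $\mathbb E\Phi^2=|\mathcal A|^{-1}\sum_{A,B}\mathbb E[\chi_A\chi_B]$ into three parts.

- Vertex-disjoint pairs have $\mathbb E[\chi_A\chi_B]=\lambda^{2k}\pi_{2t}\le\lambda^{2k}\pi_t^2$. They contribute at most $(\mathbb E\Phi)^2$.
- Pairs with $A=B$ contribute $1+o(1)$, because $\chi_A$ is bounded and $V(A)$ misses $K$ with probability $1-o(1)$.
- Suppose that $A\ne B$ share $j\ge1$ vertices. Every unshared vertex lies in $V(A\triangle B)$, and so does at least one shared vertex. Otherwise, each shared vertex would have the same incident edges in $A$ and $B$, its neighbors would also be shared, and connectivity would force $A=B$. Thus $|V(A\triangle B)|\ge2t-2j+1$. There are $O(m^{2t-j})$ such pairs, and by (6) they contribute $O(m^{-t}\,m^{2t-j}\,m^{-t+j-1/2})=O(m^{-1/2})$.

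It follows that $\operatorname{Var}\Phi\le1+o(1)$.

**After resampling.** Given $K$ and the kept vertices, the edges of $R_{\alpha,\rho}z$ are independent. Each $\chi_e$ has nonnegative mean, equal to zero unless $e\subseteq K$. So (6) still holds, uniformly in $\alpha$ and $\rho$. By (6), the three parts contribute $O(m^{-t}m^{2t}\pi_{2t})=O(1)$, $O(1)$ and $O(m^{-1/2})$, respectively. ∎

### C.4 Proof of Lemma 11 (rare events stay rare)

Let $T'$ apply $R_{1,1/4}$, then a uniformly random relabeling, and then $T$. The function $u(z)=\Pr[T'(z)=1\mid z]$ is invariant, and $\mathbb E_{\nu_0}u\le\delta^2/400$. Suppose that the conclusion fails, so that $\mathbb E_{\nu_\kappa}u>\delta$.

By invariance, the law of $u(z)$ under $\nu_\kappa$ is unchanged if we fix the clique to be $[\kappa]$. The edges not contained in $[\kappa]$ are then independent Bernoulli($p$) variables. As a function of these edges, $u=N_{1/4}w$. Here $w\in[0,1]$ is the acceptance probability given their values after resampling, averaged over the resampled clique edges, the relabeling and the draw of $T$.

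Since $\mathbb Ew>\delta$, inequality (5) gives $\mathbb E[1/u]\le\delta^{-2}$. By Markov's inequality,
$$\nu_\kappa(u\le\delta^2/10)\le1/10 .$$

Run $J=\lceil30/\delta^2\rceil$ independent copies of $T'$ on the same input, and accept if any copy accepts. Under $\nu_0$, this test accepts with probability at most $J\delta^2/400\le31/400$. Under $\nu_\kappa$, it rejects with probability at most $1/10+e^{-3}$. Its error is below $1/3$, and its size is at most $m^{b+1}$ for large $m$. This contradicts (1). ∎

### C.5 Proof of Proposition 12 (hardness of approximating signed counts)

Let $\kappa=\lfloor c\sqrt m\rfloor$ and $b=a+t+1$. Choose a dyadic $\alpha\in(0,1]$ with $2\alpha c\le c_{b+1}$. With $M$ from Lemma 10, set
$$\theta=\alpha^t4^{-k},\qquad J=\lceil M/\theta^2\rceil,\qquad\delta=\frac1{100J},\qquad\varepsilon=\frac{\theta^2\delta^2}{1600}.$$
None of these depends on $m$ or $C$. Suppose that $F$ has size $Cm^a$ and $\mathbb E_{\nu_0}(F-\Phi)^2\le\varepsilon$, with $m$ large.

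**Step 1: $F$ is accurate after resampling.** Let $T$ compute $\Phi$ to within $\theta/4$ by direct summation, and accept if the result differs from $F$ by more than $3\theta/4$. This test has size at most $m^b$. It accepts whenever $|F-\Phi|>\theta$, and only if $|F-\Phi|>\theta/2$. Hence
$$\nu_0(T=1)\le4\varepsilon/\theta^2=\delta^2/400.$$

If $z\sim\nu_\kappa$, then $R_{\alpha,1}z$ is distributed as $\nu_{\kappa'}$ with $\kappa'\sim\text{Binomial}(\kappa,\alpha)$. With probability $1-o(1)$, we have $\kappa'\le2\alpha\kappa\le c_{b+1}\sqrt m$. Moreover, $R_{\alpha,1/4}$ has the same law as $R_{\alpha,1}$ followed by $R_{1,1/4}$. For $z'=R_{\alpha,1/4}z$, Lemma 11 therefore gives
$$\Pr\big[|F(z')-\Phi(z')|>\theta\big]\le\delta+o(1). \tag{7}$$
The same bound holds for $z\sim\nu_0$, since then $z'\sim\nu_0$.

**Step 2: detecting the original clique.** Given $z$, draw independent resamplings $z'_1,\dots,z'_J$, and define
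$$W=\frac1{J\theta}\sum_{i=1}^J\Phi(z'_i),\qquad\widehat W=\frac1{J\theta}\sum_{i=1}^JF(z'_i).$$
By (2), $\mathbb E[W\mid z]=\Phi(z)$. Under both $\nu_0$ and $\nu_\kappa$, we have $\mathbb E\operatorname{Var}(W\mid z)\le M/(J\theta^2)\le1$, so $\operatorname{Var}W\le2+o(1)$ by Lemma 10. The mean of $W$ is 0 under $\nu_0$, and at least $30-o(1)$ under $\nu_\kappa$.

By (7) and a union bound, $|\widehat W-W|\le1$ except with probability $0.01+o(1)$. By Chebyshev's inequality, the test that accepts when $\widehat W>15$ errs with probability at most $3/13^2+0.02<0.04$ under each distribution.

This test compares a sum of $J$ outputs of $F$ with a constant, and never evaluates $\Phi$. Its size is $O(m^a)\le m^{a+1}$. Since $\kappa\le c_{a+1}\sqrt m$, this contradicts (1). ∎

## D Proof of Theorem 13 (hypergraphs)

Let $a=\lfloor c_*^2k/40\rfloor-1$ and $c=c_*/\sqrt{a+1}$, so that $c^2k\ge40$. Since $D\le m^{4k}$, we have $D^{c_*^2/200}\le m^a$ for large $k$. By Lemmas 8 and 9, applied as in B.2, it suffices to prove the analogue of Proposition 12.

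Define $\Phi\in\tilde{\mathcal V}_{2k,k}$ by (3), where $\mathcal A$ now consists of the connected sets of $k$ edges that cover each of their $2k$ vertices exactly twice. Related statistics are studied for tensor PCA in [13, 15].

**Step 1: separation.** Let $N$ be the number of members of $\mathcal A$ with vertex set $[2k]$. Choose an ordering $(u_1,\dots,u_k,v_1,\dots,v_k)$ of $[2k]$ and a permutation $\pi\in\mathcal S_k$. The edges
$$\{u_i,\,u_{i+1},\,v_{\pi(i)},\,v_{\pi(i)+1}\},\qquad i\in[k],$$
with indices modulo $k$, form a member of $\mathcal A$.

Each member arises at most $6^k(2k)^2$ times. Indeed, choosing the two $u$-vertices in every edge determines the two cycles, each cycle has $2k$ labelings, and these determine $\pi$. Thus $N\ge(2k)!\,k!/(4k^26^k)$.

Every vertex has even degree, so the law of $\Phi$ given $\sigma$ does not depend on $\sigma$, and we may take $\sigma=(1,\dots,1)$. Under $\omega_c$, for large $k$,
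$$(\mathbb E\Phi)^2=|\mathcal A|\Big(\frac cm\Big)^{2k}\to\frac{c^{2k}N}{(2k)!}\ge\frac1{4k^2}\Big(\frac{c^2k}{6e}\Big)^k\ge900 .$$

For the variance, pairs with no common edge are uncorrelated, and pairs with $A=B$ contribute at most 1. Suppose that $A$ and $B$ share $j$ edges, with $1\le j<k$. These edges cover each vertex at most twice, and by connectivity they cover some vertex only once. They therefore cover at least $2j+1$ vertices. There are $O(m^{4k-2j-1})$ such pairs, each with covariance at most $(c/m)^{2k-2j}$. Dividing by $|\mathcal A|=\Theta(m^{2k})$ gives $\operatorname{Var}\Phi\le1+O(1/m)$.

Finally, $R_{1,\rho}$ maps $\omega_c$ to $\omega_{\rho c}$, so the same calculation bounds the second moment after resampling. All conclusions of Lemma 10 thus hold for $\alpha=1$.

**Step 2: rare events.** Let $T$ have size at most $m^b$, with $\nu_0(T=1)\le\delta^2/400$, and let $c'\le c_*/\sqrt{b+1}$. We claim that $\omega_{c'/8}(T=1)\le\delta$ for large $m$. Suppose otherwise.

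Let $T'$ apply $R_{1,1/8}$, multiply each $\chi_e$ by $\prod_{i\in e}\sigma'_i$ for a uniformly random $\sigma'\in\{\pm1\}^m$, and then run $T$. Its acceptance probability $u(z)$ is invariant under these sign changes, so we may again take $\sigma=(1,\dots,1)$. The $\chi_e$ are then independent with mean $\eta=c'/m$.

We factor $R_{1,1/8}$ into two steps. The first replaces each $\chi_e$ by an independent sign with conditional mean $\chi_e/2-3\eta/8$. This produces the product measure with means $\eta/8$. The second is the resampling underlying $N_{1/4}$ for that measure. The composition has conditional mean
$$\frac14\Big(\frac{\chi_e}2-\frac{3\eta}8\Big)+\frac34\cdot\frac\eta8=\frac{\chi_e}8,$$
so it is indeed $R_{1,1/8}$.

Consequently, $u$ is a conditional expectation of $N_{1/4}w$, where $w\in[0,1]$ is the acceptance probability after resampling, and $\mathbb Ew>\delta$. Jensen's inequality and (5) give $\mathbb E[1/u]\le\delta^{-2}$. Repeating $T'$ as in C.4 gives a test of size at most $m^{b+1}$ between $\nu_0$ and $\omega_{c'}$, with error below $1/3$. This contradicts (A2) and proves the claim.

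**Step 3: self-correction.** Put $b=a+2k+1$, and choose a dyadic $\rho\in(0,1]$ with $8\rho c\le c_*/\sqrt{b+1}$. Set $\theta=\rho^k$, and define $J$, $\delta$ and $\varepsilon$ as in C.5. Suppose that a circuit $F$ of size $O(m^a)$ satisfies $\mathbb E_{\nu_0}(F-\Phi)^2\le\varepsilon$, and let $T$ be the test built from $F$ in C.5.

Step 2, with $c'=8\rho c$, gives (7) for $z'=R_{1,\rho}z$ and $z\sim\omega_c$. The second step of C.5 uses only (2), (7) and the moment bounds established in Step 1. It therefore gives a test of size at most $m^{a+1}$ between $\nu_0$ and $\omega_c$, with error below $1/3$. Since $c=c_*/\sqrt{a+1}$, this contradicts (A2). ∎
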